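\documentclass[a4paper]{lipics-v2021}
\usepackage{amsmath,amsthm}
\newcommand{\Sets}{\mathcal{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Drain}{\mathtt{drain}}
\newcommand{\Verify}{\mathtt{check}}
\newcommand{\Balance}{\mathtt{balance}}
\newcommand{\Regulate}{\mathtt{regulate}}

\title{Finite-State Protocols Reach Capacity at Every Dedicated-Lane Intersection When Rates Are Bounded Away from 0 and 1}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Finite-State Intersection Protocols}
\authorrunning{Claude}
\nolinenumbers
\hideLIPIcs

\begin{document}
\maketitle

\begin{abstract}
Vehicles that negotiate right of way by radio have limited memory and bandwidth, and may hear only the vehicles at the front of the other lanes. We ask whether these limits cost throughput. Suppose that each lane is dedicated to one move, and that vehicles arrive independently at unknown rates in $[\eta,1-\eta]$. For every conflict graph and every $\eta>0$, we show that a deterministic finite automaton that sees only which lanes are occupied can keep the queues stable at all such rates in the interior of the capacity region. The same automaton works however close the load is to capacity. If communication is reliable and a crossing vehicle can be heard at the front, the front vehicles can run it with constant-size messages. The protocol is safe in every run, and a global clock makes it live in every run. The assumption of dedicated lanes cannot be dropped. For two opposing lanes shared by through and turning traffic, no clockless finite automaton that reads the intentions of the front vehicles is stable throughout the interior of the capacity region, even for rates in $[1/20,19/20]$.
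\end{abstract}

\section{Introduction}

The main reason to replace a traffic light by a protocol is to move more vehicles. Alpturer, Halpern, and van der Meyden \cite{AHM} pose the \emph{intersection problem} with this aim: maximize the rate of traffic, subject to safety and liveness, while exchanging little information. Their protocols are \emph{lexicographically optimal}, which means, roughly, that the set of vehicles that go in a round cannot safely be enlarged. This criterion does not tell us which traffic demands a protocol can sustain.

A scheduler that knows the queue lengths can sustain every demand in the interior of the \emph{capacity region}, and no scheduler can sustain a demand outside it \cite{TE92}. A vehicle at the front of a lane knows much less. It may learn which other lanes are occupied, but not how long they are. Occupancy is known to suffice for certain special conflict graphs \cite{TE94,MGK}, and Mohan, Gopalan, and Kumar \cite{MGK} note that it is unclear whether such policies extend to general networks. Bounded memory seems to make matters worse, since it can hold neither a queue length nor an arbitrarily accurate estimate of a rate.

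We show that occupancy and bounded memory suffice for \emph{every} conflict graph, provided that lanes are dedicated, arrivals are independent, and the rates lie in $[\eta,1-\eta]$ (Theorem~\ref{thm:main}). The number $\eta>0$ is arbitrary but fixed in advance. It bounds the individual rates and leaves no margin in the load. We also show that, when vehicles with different intentions share a lane, the corresponding statement fails already for two lanes (Theorem~\ref{thm:shared}).

The idea is to let the queues hold what the automaton cannot. The automaton guesses the position of the demand from a finite list. With a correct guess, it makes the queues oscillate, and corrects its service according to which lanes run empty. The difficulty is to abandon every harmful guess, but almost never a correct one, without counting time. We do this in two ways. During long periods the automaton serves only sets on a single facet of the capacity region, which forces these periods to end. Near a corner of the region, it also performs two experiments with opposite perturbations, which can both succeed only if the queues have shrunk.

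The paper is organized as follows. Section~\ref{sec:model} gives the model and the main theorem. Section~\ref{sec:routines} reduces the theorem to a local statement. Sections~\ref{sec:phases}--\ref{sec:regulate} develop the subprograms that we need, and Section~\ref{sec:local} combines them. Section~\ref{sec:shared} treats shared lanes. Section~\ref{sec:discussion} discusses related work and what remains open.

\section{Intersections and controllers}\label{sec:model}

We use the queues and synchronous rounds of \cite{AHM}. Until Section~\ref{sec:shared}, each of the incoming lanes $1,\dots,n$ is \emph{dedicated}: all its vehicles make the same move. Let $\Sets$ be the family of sets of lanes that can go together. We assume only that $\Sets$ contains the singletons and is closed under subsets. We identify a set with its indicator vector, and write $|\cdot|$ for the $\ell_1$ norm. The \emph{capacity region} is $P=\operatorname{conv}\Sets$. Each of its facets is given either by $x_i\ge0$ or by $w\cdot x\le1$ with $w\ge0$. We call the latter \emph{outer} facets.

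The queues start empty and evolve by
\[Q(t+1)=Q(t)-S(t)+X(t+1),\]
where $S(t)\in\Sets$ contains only occupied lanes. The arrivals $X_i(t)\in\{0,1\}$ are independent across lanes and times, with means $\lambda_i$. A protocol is \emph{stable} at the demand $\lambda$ if
\[\limsup_{T\to\infty}\frac1T\sum_{t<T}\Ex|Q(t)|<\infty.\]
Queues change by at most one per round, so stability implies $\Ex|Q(T)|=o(T)$, and hence $\lambda\in P$. Let
\[\Lambda_\eta=[\eta,1-\eta]^n\cap\operatorname{int}P.\]

\begin{definition}[controller]
A \emph{controller} is a deterministic finite automaton that, in each round, reads the set of occupied lanes and outputs $S(t)$. It is \emph{resetting} if it returns to its initial state whenever all lanes are empty.
\end{definition}

For liveness we allow \emph{reserved rounds}. In round $2^k$ the controller updates its state as usual, but its output is overridden, and only lane $1+(k\bmod n)$ may go.

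\begin{theorem}\label{thm:main}
For every $\Sets$ and every $\eta>0$, there is a resetting controller that is stable at every $\lambda\in\Lambda_\eta$, with or without reserved rounds.
\end{theorem}

\begin{corollary}
Suppose that lanes are dedicated, that there are no failures, and that front vehicles hear one another and the vehicles that have just crossed. For every $\eta>0$ there is a finite-state protocol, in which only these vehicles communicate, that is safe in every run and stable on $\Lambda_\eta$. With a global clock, it can also be made live in every run.
\end{corollary}
\begin{proof}
We maintain that each front vehicle knows the controller's state and the occupied set. It computes $S(t)$, goes if its lane belongs to $S(t)$, and broadcasts the next state. Each vehicle at the front after the round broadcasts its lane. If no state is heard, the intersection was empty, so the state is the initial one. Safety holds because $S(t)\in\Sets$. Reserved rounds give every lane infinitely many turns.
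\end{proof}

Some memory is necessary. The next observation applies, in particular, to all protocols in the context $\gamma_{\mathit{intent}}$ of \cite{AHM} that ignore the identities of vehicles.

\begin{proposition}
Suppose that the conflict graph is a $5$-cycle. If $S(t)$ depends only on $t$ and the current occupied set, then the protocol is unstable at some $\lambda\in\Lambda_{1/4}$.
\end{proposition}
\begin{proof}
Every independent set misses some edge. So some edge, say $\{1,2\}$, is missed on the input ``all occupied'' at a set of times of upper density at least $1/5$. Take $\lambda=(\frac12-\beta,\frac12-\beta,\frac14,\frac14,\frac14)$, which lies strictly below $(\frac12,\frac12,\frac13,\frac13,\frac13)\in P$. That input has probability at least $4^{-5}$ at each positive time. Lanes $1$ and $2$ therefore fall behind linearly along a subsequence if $2\beta<4^{-5}/5$.
\end{proof}

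\section{Routines}\label{sec:routines}

Fix $\Sets$ and $\eta$, and write $\Lambda=\Lambda_\eta$. Any $t$ consecutive rounds contain $O(\log(t+2))$ reserved rounds, and all our estimates allow for them. If no two lanes are compatible, we serve any occupied lane. If $n=2$ and the lanes are compatible, we serve both. These are single-server queues with load below $1$. So we assume that $n\ge3$ and that some two lanes are compatible.

\begin{definition}[stretch, routine]
A \emph{stretch} is a finite-state subprogram for which there are $w\ge0$ and $s$, with $w\cdot\lambda<s$ on $\Lambda$, such that any $t$ consecutive rounds of it serve vehicles of total $w$-weight at least $st-O(\log(t+2))$. A \emph{routine} is a finite-state program that executes a bounded number of stretches, takes at least one round, and reports success or failure.
\end{definition}

A stretch that lasts $t$ rounds has served no more weight than was present or has arrived. Also, $|Q|$ grows by at most $n$ per round. By Hoeffding's inequality, the length $T$ of a routine started with $|Q|=W$ therefore satisfies
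\begin{equation}\label{eq:tail}
\Pr(T>t)\le C_\lambda e^{-t/C_\lambda}\qquad\text{for }t\ge C_\lambda(1+W).
\end{equation}

We fix $\lambda\in\Lambda$ and let $W\to\infty$. ``W.h.p.'' means with probability tending to $1$, and $o(W)$ is meant in probability. Both are uniform in the starting queues and the starting time. By \eqref{eq:tail} and the law of large numbers, the arrivals in every interval of $t$ rounds of a routine are $\lambda t+o(W)$, simultaneously for all intervals. A constant $C_\lambda$ may depend on anything except the starting queues and time. The constants $c,C>0$, and those in $O(\cdot)$, depend only on $\Sets$, $\eta$, and the limiting objects $\lambda^*,G,d_k,f$ chosen below, unless we say otherwise.

\begin{definition}[soundness, suitability]
Let $Q'$ be the queue vector at the end of a routine. The routine is \emph{sound} if, for every $\lambda\in\Lambda$, w.h.p.\ it fails or $|Q'|\le W/2$. It \emph{suits} $\lambda$ if, for every $\kappa>0$, w.h.p.\ it succeeds or $|Q'|\le\kappa W$.
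\end{definition}

If $|Q|\le\kappa W$ between two subprograms, then w.h.p.\ $|Q'|\le C_\lambda\kappa W$ by \eqref{eq:tail}. When proving either property, we may thus assume that each subprogram starts with at least $\kappa W$ vehicles, for a fixed small $\kappa$. We do so from now on.

\begin{proposition}\label{prop:local}
For every convergent sequence in $\Lambda$, whose limit may lie on $\partial P$, some sound routine suits infinitely many of its terms.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}, assuming Proposition~\ref{prop:local}]
There are countably many sound routines. Suppose that, for each $m$, some $\lambda^m\in\Lambda$ is suited by none of the first $m$. A convergent subsequence then contradicts Proposition~\ref{prop:local}. So there is a list of $N$ sound routines such that each $\lambda\in\Lambda$ is suited by one of them.

The controller repeats its current routine after a success, and moves cyclically to the next after a failure. If the intersection empties, it abandons the call and resets. An empty round counts as a call.

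Fix $\lambda$ and a routine that suits it. Let $d<N$ be the number of failures needed to reach that routine. By \eqref{eq:tail}, there is $\Theta\ge2$ such that w.h.p.\ each call multiplies $|Q|$ by at most $\Theta/2$. Put $V=\Theta^d|Q|$. W.h.p.\ a call at least halves $V$. For a success this is soundness. For a failure with $d>0$ it follows from the choice of $\Theta$. For a failure with $d=0$ it is suitability, with $\kappa=\Theta^{-N}/2$. An abandoned call ends with $V=0$.

By \eqref{eq:tail}, $V'/(1+V)$ has a uniformly bounded fourth moment. Hence $\Ex[V'^2]\le V^2/2+C_\lambda$ from every starting state, and $\Ex V^2$ is bounded over all calls. The expected sum of $|Q(t)|$ during a call is at most $C_\lambda(1+V^2)$, again by \eqref{eq:tail}. The first $T$ calls cover the first $T$ rounds, so the controller is stable.
\end{proof}

It remains to prove Proposition~\ref{prop:local}. Fix the sequence, and let $\lambda^*$ be its limit.

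\section{Drains and phases}\label{sec:phases}

The stretch $\Drain(k)$ serves lane $k$ until it is empty. If $j$ is compatible with $k$ and $\rho\in[0,1]$ is rational, then $\Drain(k;j,\rho)$ also offers service to $j$ in a periodic fraction $\rho$ of the rounds. Both last $Q_k/(1-\lambda_k)+o(W)$ rounds, so w.h.p.\ they multiply $|Q|$ by at most $C$. A \emph{sweep} drains every lane once, in a fixed order.

\begin{lemma}\label{lem:sweep}
After a sweep started with $W$ vehicles, w.h.p.\ every lane but the last holds between $cW$ and $CW$ vehicles. If a given lane is empty at the start, then the initial queue vector is, up to $o(W)$, a linear function of the final one, with coefficients that are Lipschitz in $\lambda\in[\eta,1-\eta]^n$.
\end{lemma}
\begin{proof}
Up to $o(W)$, some drain lasts at least $W/n$ rounds, and each later drain lasts at least $\eta$ times as long as its predecessor. The other lanes fill during the last drain. If $\Drain(k)$ starts with lane $a\ne k$ empty and ends at $Q'$, then it started at $Q'-(Q'_a/\lambda_a)(\lambda-e_k)+o(W)$, where $e_k$ is the $k$th unit vector. If $a=k$, it does nothing. Each drain leaves a lane empty for the next.
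\end{proof}

Drains suffice to test the demand to any fixed precision.

\begin{lemma}\label{lem:check}
For every $\xi>0$ there is a bounded sequence of drains, $\Verify(\xi)$, that w.h.p.\ accepts if $|\lambda-\lambda^*|\le\xi/4$ and rejects if $|\lambda-\lambda^*|>\xi$. W.h.p.\ it multiplies $|Q|$ by at most a constant $C(\xi)$ that does not depend on $\lambda$.
\end{lemma}
\begin{proof}
Fix compatible lanes $j,k$. For a third lane $i$ and a rational $\rho\in[0,1]$, perform a sweep ending with $j$, followed by
\[\Drain(k;j,1),\quad\Drain(i),\quad\Drain(j),\quad\Drain(k;j,\rho),\quad\Drain(i).\]
We omit $o(W)$ terms. The first drain leaves $j$ and $k$ empty. Let the other four last $T_0,\dots,T_3$ rounds, and put $\beta_l=\lambda_l/(1-\lambda_l)$. Then $T_0\ge cW$ and
\[T_1=\beta_jT_0,\qquad T_2=\beta_k(T_0+T_1),\qquad T_3=\beta_i(T_1+T_2).\]
At the end, $Q_j=\lambda_jT_3+(\lambda_j-\rho)^+T_2$ and $Q_k=\lambda_kT_3$.

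Now take a rational point $(s_j,s_k)$ on the polygonal path from $(0,1)$ through $(1,1)$ to $(1,0)$. If $s_k=1$, execute $\Drain(k;j,s_j)$ and note whether $j$ becomes empty. Otherwise, do the symmetric thing. This reveals the sign of
\[Q_j(s_k-\lambda_k)-Q_k(s_j-\lambda_j),\]
unless it is zero. The expression decreases strictly along the path, from positive to negative. Its zero $\pi_{i,\rho}(\lambda)$ depends only on $\lambda$, and does so continuously. By repeating the experiment on a finite grid, we can locate this zero to any fixed precision.

The functions $\pi_{i,\rho}$ separate the points of $[\eta,1-\eta]^n$. Indeed, $\pi_{i,1}$ is the point of the path proportional to $(\lambda_j,\lambda_k)$, and $\pi_{i,\rho}=\pi_{i,1}$ exactly when $\rho\ge\lambda_j$. This determines $\lambda_j$ and $\lambda_k$. Then $\pi_{i,0}$ determines $Q_j/Q_k$, hence $T_2/T_3$, and hence $\lambda_i$. By compactness, finitely many of these functions, known to a fixed precision, determine $\lambda$ within $\xi/4$.
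\end{proof}

\begin{definition}[phase]
A \emph{phase} consists of a periodic word of sets in $\Sets$, with average $\mu$, a nonempty set $Z$ of \emph{stop lanes}, and, for each $a\notin Z$, a letter of the word that omits $a$, called its \emph{substitute}. In each round the first applicable rule is used.
\begin{enumerate}
\item If one lane is empty, and another is empty or was so in the last $K_0$ rounds, \emph{abort}.
\item If a stop lane is empty, report it and end the phase at once.
\item Advance the word and serve its letter, or the substitute for $a$ if lane $a$ is empty.
\end{enumerate}
Here $K_0$ is one more than the longest period in the routine. The phase is \emph{oriented} if $\mu_i>\lambda_i$ on $Z$ and $\mu_i<\lambda_i$ off $Z$.
\end{definition}

An abort makes the routine fail, unless we say otherwise. Every rational $\mu\in P$ is the average of a word of vertices of the least face containing $\mu$. Substitutes exist if $\mu_a<1$ off $Z$. If the averages of a sequence of phases lie in one outer facet $w\cdot x=1$, then each unreserved round serves weight exactly $1$. Such a sequence is a single stretch, however many phases it contains.

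\begin{lemma}\label{lem:sep}
Suppose that a sweep is followed by oriented phases from a finite list, and that the lane emptied last is never a stop lane of the next phase. For each fixed $N$, w.h.p.\ none of the first $N$ phases aborts, and each of them moves $Q$ by $(\lambda-\mu)t+o(W)$ in its first $t$ rounds.
\end{lemma}
\begin{proof}
An abort requires two lanes with at most $K_0$ vehicles. By Lemma~\ref{lem:sweep} and induction, the following claim excludes this. Given $K>K_0$ and $p>0$, there is $K'$ such that, if all lanes except some $a\notin Z$ start with at least $K'$ vehicles, then with probability at least $1-p$ no two lanes are below $K$ at once, up to the end of the phase.

To prove the claim, let the word run forever, with substitutions for $a$ only, and let the other queues become negative. Lane $a$ evolves on its own, with positive drift. So the last time that it is below $K$ is bounded in probability, as is the number of substitutions. This also gives the stated motion of $Q$.

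Condition on the arrivals to $a$. The other lanes are now independent, and each is a binomial process minus a deterministic one. For large $K'$, the lanes outside $Z\cup\{a\}$ are unlikely ever to fall below $K$. Outside that event, the process agrees with the phase until the phase ends or aborts. No stop lane falls below $K$ before time $K'-K$, and $a$ is unlikely to be below $K$ after that time.

It remains to consider two stop lanes $i,j$. Let $\tau\ge K'-K$ be the first time that $i$ is below $K$. With probability close to $1$, lane $i$ reaches zero within $K''$ further rounds, where $K''$ does not depend on $K'$. If $j$ first falls below $K$ in this interval, then $Q_j(\tau)\in[K-1,K+K'']$. Given lane $i$, the variable $Q_j(\tau)$ is a shifted binomial with $\tau$ trials. The event therefore has probability $O((K''+2)/\sqrt{K'-K})$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local} when $\lambda^*\in\operatorname{int}P$]
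Take a small $\xi$, and a rational $\nu$ with $2\xi\le\lambda_i^*-\nu_i\le3\xi$ for all $i$. Phase $i$ has stop set $\{i\}$ and average $\nu+s_ie_i$, with $s_i$ maximal subject to membership in $P$. This point lies in an outer facet, and $s_i\ge c$.

The routine executes $\Verify(\xi)$, a sweep ending with lane $n$, and $R$ passes through phases $1,\dots,n$. It succeeds if the check accepts and no phase aborts. If $|\lambda-\lambda^*|\le\xi$, each phase drains its stop lane at speed at least $c$, and the other lanes grow at speeds in $[\xi,4\xi]$. By Lemma~\ref{lem:sep}, each pass multiplies $|Q|$ by at most $C\xi\le1/2$. For large $R$, the routine is sound and suits every $\lambda$ within $\xi/4$ of $\lambda^*$.
\end{proof}

\section{Balancing the queues}\label{sec:balance}

From now on $\lambda^*\in\partial P$. Let $F$ be the least face containing $\lambda^*$. Choose a vertex $A$ of $F$, and let $B$ be the complementary set of lanes. Put
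\[v=A-\lambda^*,\qquad u_i=|v_i|\ge\eta,\qquad x_i=Q_i/u_i.\]
In the coordinates $x$, the vectors $v$ and $u$ become $A-B$ and $A+B$. Every facet containing $F$ is outer, and its normal $w$ satisfies $w\cdot v=0$. So $w$ has positive entries in both $A$ and $B$.

Write $\bar x_A,\bar x_B$ for the means of $x$ on $A$ and $B$. For $a\in A$ and $b\in B$, define
\[g_{ab}\cdot Q=(\bar x_A-x_a)+(\bar x_B-x_b),\qquad\Phi=\max_{a,b}g_{ab}\cdot Q,\qquad L=\min_Ax+\min_Bx.\]
The \emph{spread} $\Phi$ is, within constant factors, the distance from $Q$ to $\operatorname{span}(u,v)$. Both $\Phi$ and $L$ are unchanged by adding a multiple of $v$. Since $\Phi+L=\bar x_A+\bar x_B$ and $w\cdot Q\ge cL$, we have, within constant factors,
\begin{equation}\label{eq:norms}
|Q|\asymp\Phi+L\asymp\Phi+w\cdot Q.
\end{equation}

A \emph{cycle} is a phase with stop set $A$ followed by a phase with stop set $B$. Our cycles move the queues approximately along $-v$ and back. The two lanes reported therefore identify an approximately largest $g_{ab}$.

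Fix a rational $h>0$ such that $\lambda^*\pm hv$ lie in the relative interior of $F$, and let $M=n/\eta$. For a small $\delta$ and a set $U$ of lanes, a \emph{$(\delta,U)$-cycle} uses rational averages, in $P$ and $F$ respectively, within $\delta^2$ of
\[A-\delta\operatorname{diag}(u)(U+MA-B)\qquad\text{and}\qquad\lambda^*-\tfrac h2v.\]
The first point is in $P$ because it is nonnegative and at most $(1-n\delta)A+\delta B$. In the first word, the letter $A$ has frequency $1-O(\delta)>1-\eta/2$, and we use it as the substitute. So this phase is a stretch, with $w=e_a$ for any $a\in A$.

Suppose that $|\lambda-\lambda^*|\le\delta^2$ and that the cycle starts with a lane of $B$ empty. Both phases are oriented. The first lasts $(1+O(\delta))L$ rounds and the second $O(L)$, up to $o(W)$. Thus, modulo $v$,
\begin{equation}\label{eq:cycle}
x'=x+\delta L\,\bigl(U+(M-1)A\bigr)+O(\delta^2|Q|)+o(W).
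\end{equation}

The program $\Balance(\delta)$ performs a sweep ending in $B$, and then $\lceil C_1/\delta\rceil$ such cycles, for a large constant $C_1$. In the first cycle $U=\emptyset$. In each later cycle, $U$ consists of the two lanes reported in the previous one.

\begin{lemma}\label{lem:balance}
Let $\delta$ be small and $|\lambda-\lambda^*|\le\delta^2$. Start $\Balance(\delta)$ at $q$, with $|q|=W$. W.h.p.\ it ends with $|Q|\le CW$, $L\ge cW$, and $\Phi\le C\delta W$. If a given lane is empty in $q$, the reports determine $q/|q|$ within $C\delta$.
\end{lemma}
\begin{proof}
After the sweep, $L\ge c'W$ and $|Q|\le C'W$, with constants independent of $C_1$. Lemma~\ref{lem:sep} excludes aborts. Each cycle multiplies $\Phi+L$ by $1+O(\delta)$. So $|Q|=O(W)$ throughout, and the errors in \eqref{eq:cycle} add up to $O(\delta W)$. The main terms are nonnegative, so $L$ stays above $c'W/2$.

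Consider either $A$ or $B$, and discard the errors and the increments common to all its lanes. Each cycle after the first adds between $c'\delta W/2$ and $C\delta W$ to a coordinate that is within $O(\delta W)$ of the least. A coordinate that has been raised therefore never exceeds the least by more than $O(\delta W)$. If $C_1$ is large in terms of $c'$ and $C'$, the least coordinate reaches the initial maximum. This gives the bound on $\Phi$.

Modulo $v$, the final vector is $x=L_{\mathrm{end}}A+O(\delta W)$. Equation \eqref{eq:cycle} can be read backwards as
\[x=x'-\delta L(x')\bigl(U+(M-1)A\bigr)+O(\delta^2W).\]
The map on the right is positively homogeneous and has Lipschitz constant $1+O(\delta)$. Iterating it along the recorded sets $U$ recovers the vector after the sweep, up to the factor $L_{\mathrm{end}}$ and an error $O(\delta W)$. The multiple of $v$ is fixed by $\min_Bx=0$. Finally, invert the sweep by Lemma~\ref{lem:sweep}, with $\lambda^*$ in place of $\lambda$.
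\end{proof}

\section{Regulation within a face}\label{sec:regulate}

Balancing wastes capacity, so it cannot go on for long. We now keep the spread small while serving only vertices of one facet.

For each term $\lambda$ of the sequence, define $\varepsilon>0$ by $\lambda+\varepsilon u\in\partial P$. Then $\varepsilon\to0$. Pass to a subsequence on which these boundary points lie in one facet $H$. It contains $F$, so it is outer, with equation $w\cdot x=1$. Note that $1-w\cdot\lambda=\varepsilon\,w\cdot u$. For a face $G$, let $\vec G$ be the linear space parallel to it.

The demand may approach different faces at very different speeds. The next lemma orders the relevant directions from fast to slow.

\begin{lemma}\label{lem:frame}
Along a further subsequence, there are a face $G$ with $F\subseteq G\subseteq H$, a basis $d_1=v,d_2,\dots,d_r$ of $\vec G$, and vectors $\zeta$ with $|\zeta|/\varepsilon\to0$, and $\zeta=0$ if $G=H$, such that the following holds. For every small rational $\theta>0$ there is $b>0$ such that, for every rational $0<\sigma\le\theta$, there are rational points $\nu_0,\dots,\nu_r\in G$ with these properties.
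\begin{enumerate}
\item $\nu_k-\nu_{k-1}=h_k\tilde d_k$, where $h_1=h$, $h_2=\sigma h$, and $h_{k+1}=\theta h_k$ for $k\ge2$.
\item $\nu_0=\lambda^*-\frac h2v+O(\sigma)$, $|\tilde d_1-d_1|\le\sigma$, and $|\tilde d_k-d_k|\le\theta$.
\item Every sufficiently late term has the form
\[\lambda=\nu_0+\sum_{k=1}^r\gamma_kh_k\tilde d_k-\varepsilon u+\zeta,\]
with $\frac13\le\gamma_1\le\frac23$, $0<\gamma_k\le\gamma_{k-1}/2$ for $k\ge2$, and $\gamma_rh_r\ge b\varepsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
We pass to subsequences freely. Let $\ell=\dim F$, and let $p_0$ be a rational point in the relative interior of $F$. Modulo $\vec F$, the cone generated by $H-p_0$ is pointed. Its barycentric subdivision gives a chain of faces $F=F_\ell\subset\dots\subset F_{n-1}=H$, with rational relative interior points $p_k$, such that
\[\lambda+\varepsilon u\equiv p_0+\sum_{k>\ell}a_k(p_k-p_0)\pmod{\vec F},\qquad0\le a_k\to0.\]
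Assume that each $a_k/\varepsilon$ converges in $[0,\infty]$. Let $r$ be the largest index with a nonzero limit, or $\ell$ if there is none. Let $G=F_r$, and let $\zeta$ be the sum of the terms with $k>r$.

If $r>\ell$, replace $p_r$ by $p_r-\kappa\sum_{\ell<k<r}(p_k-p_0)$, which is in $G$ for a small rational $\kappa>0$. This adds $\kappa a_r$ to the earlier coefficients. After renumbering, we have $a_{\ell+1}\ge\dots\ge a_r$, with $a_r/\varepsilon$ bounded away from zero. Let $t_k=\lim a_k/a_{k-1}$ for $k>\ell+1$, and define
\[d_r=p_r-p_0,\qquad d_k=p_k-p_0+t_{k+1}d_{k+1}\quad(\ell<k<r).\]
Define $\tilde d_k$ in the same way from rationals $\tilde t_k$, where $\tilde t_k=0$ if $t_k=0$, and $0\le\tilde t_k<t_k$ otherwise. Then
\[\sum_{\ell<k\le r}a_k(p_k-p_0)=\sum_{\ell<k\le r}\alpha_k\tilde d_k,\qquad\alpha_{\ell+1}=a_{\ell+1},\quad\alpha_k=a_k-\tilde t_ka_{k-1}.\]
Each $\alpha_k/a_k$ has a positive limit, while $\alpha_{k+1}/a_k\to t_{k+1}-\tilde t_{k+1}$. Choose the $\tilde t_k$ in increasing order of $k$, so close to $t_k$ that $|\tilde d_k-d_k|\le\theta$ and eventually $\alpha_{k+1}\le\theta\alpha_k/2$. These choices do not involve $\sigma$, and they give $\alpha_r\ge b\varepsilon$ for some $b>0$. Set $\gamma_k=\alpha_k/h_k$ for $k>\ell$.

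Complete $v$ to a basis of $\vec F$ by rational vectors $d_k=\tilde d_k$, for $2\le k\le\ell$. Take a rational $\tilde d_1\in\vec F$ within $\sigma$ of $v$, and a rational $\nu_0\in F$ sufficiently close to
\[\lambda^*-\sum_{k\le\ell}\frac{h_k}{2\cdot3^{k-1}}\tilde d_k.\]
The point $\lambda+\varepsilon u-\zeta-\sum_{k>\ell}\alpha_k\tilde d_k$ lies in the affine hull of $F$ and tends to $\lambda^*$. So the remaining coefficients $\gamma_k$ are eventually close to $1/(2\cdot3^{k-1})$. If $r>\ell$ then $\gamma_{\ell+1}\to0$, and if $r=\ell$ then $\gamma_rh_r/\varepsilon\to\infty$. This proves the third property.

The points $\nu_0,\dots,\nu_\ell$ are within $O(\sigma)$ of $\lambda^*\pm\frac h2v$, and so lie well inside $F$. Each later point adds to $\nu_\ell$ a nonnegative combination of the vectors $p_k-p_0$, with coefficients $O(\sigma)$. It therefore lies in $G$.
\end{proof}

The program $\Regulate$ keeps registers $y_2,\dots,y_{r+1}$. Register $k$ holds a convex combination of the $g_{ab}$ that is orthogonal to $d_1,\dots,d_{k-1}$. At the start, each is written with $0$, which is the average of the $g_{ab}$. For $2\le k\le r$, level $k$ \emph{pushes} if $y_k\cdot d_k>0$, and \emph{waits} otherwise. The program repeats the following steps until a phase aborts. This abort only ends $\Regulate$, and does not make the routine fail.
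\begin{enumerate}
\item Let $m\ge1$ be largest such that levels $2,\dots,m$ all push. Execute a cycle with averages $\nu_m$ and $\nu_0$.
\item If the cycle reports $a$ and $b$, write $g_{ab}$ into register $2$.
\item Whenever $y$ replaces $y'$ in a register $k\le r$ and $(y\cdot d_k)(y'\cdot d_k)\le0$, write into register $k+1$ a convex combination of $y$ and $y'$ orthogonal to $d_k$. If $y\cdot d_k=0$, use $y$.
\end{enumerate}
By induction on $k$, each register takes finitely many values, so this is a finite automaton. It is a stretch, since its averages lie in $H$. We always start it after a sweep and boundedly many cycles, so Lemma~\ref{lem:sep} applies to it when $\lambda$ is near $\lambda^*$.

For the rest of this section, $\lambda$ is a late term of the subsequence, and $\Regulate$ starts at time $0$ with $|Q|\asymp W$. The \emph{workload} $Y=w\cdot Q$ satisfies
\begin{equation}\label{eq:work}
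Y(t)=Y(0)-\varepsilon(w\cdot u)t+o(W).
\end{equation}
In particular, w.h.p.\ the program lasts $O(W/\varepsilon)$ rounds.

\begin{lemma}\label{lem:few}
Only $o(W)$ rounds of $\Regulate$ begin with an empty lane. At some time during the program, $L=o(W)$.
\end{lemma}
\begin{proof}
Fix $K$. If two lanes hold at most $K$ vehicles, an arrival pattern of bounded length forces an abort. Keep every lane occupied, but give these two an arrival only when this is needed. Every word serves every lane, so both soon hold one vehicle. Wait for a sufficiently long block of unreserved rounds. Let the first lane be empty for one round after its next service, and then do the same with the second. These times are at most $K_0$ apart. The pattern has probability bounded below, so the expected number of rounds with two such lanes is bounded independently of $W$.

Suppose instead that lane $a$ is empty and all others exceed $K$. For the next $K$ rounds, only $a$ can be empty, and the phase in progress gives it positive drift. By Hoeffding's inequality, it is empty in at most $C_\lambda$ of these rounds in expectation, independently of $K$. Cover such times by disjoint blocks of $K$ rounds. Their expected number is then at most $C_\lambda(1+W/K)$. Since $K$ is arbitrary, the first claim follows.

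For each $N$, w.h.p.\ the first $N$ cycles are completed, by Lemma~\ref{lem:sep}. One of them lasts at most $C_\lambda W/N$ rounds. At its end, both reported lanes hold at most that many vehicles. This proves the second claim.
\end{proof}

Let $N_k(t)$ count the rounds up to time $t$ spent in phases with average $\nu_m$ for some $m\ge k$. Put $z_k(t)=h_k(\gamma_kt-N_k(t))$. Lemma~\ref{lem:few} bounds the numbers of phases and substitutions by $o(W)$. Hence
\begin{equation}\label{eq:motion}
Q(t)=Q(0)+\sum_{k=1}^rz_k(t)\tilde d_k-\varepsilon tu+O(E),\qquad E=W|\zeta|/\varepsilon+o(W).
\end{equation}

\begin{lemma}\label{lem:regulate}
Fix $\theta$ sufficiently small.
\begin{enumerate}
\item[(a)] W.h.p., $\Phi(t)\le C(\Phi(0)+\sigma W+E)$ throughout $\Regulate$.
\item[(b)] Suppose that $G=H$, that $\varphi>0$ is sufficiently small in terms of $b$, and that $\sigma\le\varphi^2$ and $\Phi(0)\le\varphi^2Y(0)$. For every $\kappa>0$, w.h.p.\ $\Phi\le\varphi Y$ until $Y$ first falls below $\kappa W$ or the program ends.
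\end{enumerate}
\end{lemma}
\begin{proof}
The argument is deterministic, given \eqref{eq:work} and \eqref{eq:motion}. Fix a time interval $J$. Let $\Phi_J$ and $Y_J$ be the maxima on $J$, and put
\[D=\Phi_J+\sigma Y_J+E,\qquad D'=\theta\Phi_J+\sigma Y_J+E.\]
We write $\Delta$ for an increment over a subinterval of $J$.

\emph{Size of the movements.} The vectors $\tilde d_1,\dots,\tilde d_r,u$ are uniformly independent. For $k\ge2$, the coordinate functional of $\tilde d_k$ vanishes on $u$ and is $O(\sigma)$ on $v$. By \eqref{eq:norms} and \eqref{eq:motion},
\[|\Delta z_k|=O(D)\quad(k\ge2),\qquad\sigma|\Delta z_1|=O(D').\]
Since $\theta D\le D'$, every possible value $y$ of register $k$ satisfies
\begin{equation}\label{eq:change}
y\cdot\Delta Q=\sum_{j\ge k}(y\cdot d_j)\Delta z_j+O(D').
\end{equation}
Put $V_k=h_k(\gamma_k\Delta t+\Delta N_k)$. Then $|\Delta z_k|\le V_k$, $V_2\le\sigma V_1$, and $V_{k+1}\le\theta V_k$ for $k\ge2$. Within a phase, $z_1$ is monotone with speed at least $h/3$, so $V_1=O(|\Delta z_1|)$. Thus, within one cycle, $\sum_{j\ge2}V_j=O(D')$.

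If level $k$ waits throughout the subinterval, then $\Delta z_k=V_k$. If it pushes throughout, then
\[\Delta N_k=\Delta N_{k-1}\ge2\gamma_k\Delta t-|\Delta z_{k-1}|/h_{k-1},\]
and so $V_k+3\Delta z_k=h_k(4\gamma_k\Delta t-2\Delta N_k)\le O(D')$. Consequently, whenever the status of level $k$ is constant,
\begin{equation}\label{eq:level}
V_k=O(D),\qquad\sum_{j>k}|\Delta z_j|=O(D'),\qquad
\begin{cases}\Delta z_k\ge0&\text{if it waits,}\\\Delta z_k\le O(D')&\text{if it pushes.}\end{cases}
\end{equation}
The status of level $k$ changes only when register $k+1$ is written.

\emph{Registers are accurate when written.} Take $J$ to be the whole execution, and let $\lesssim$ denote inequality up to $O(D'+\Phi(0))$. We claim that a value $y$ written at time $t$ satisfies
\begin{equation}\label{eq:active}
\Phi(t)\lesssim y\cdot Q(t).
\end{equation}
This is clear for the initial values. For register $2$, each reported lane was least in its class during the cycle just ended, and differences within a class change by $O(D')$ in a cycle.

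Suppose that the claim holds for register $k$, and that $y'$ and $y$ are written there at consecutive write times $t'<t$. Between these times, $\sum_{j\ge k}|\Delta z_j|=O(D')$. For $k=2$ this is the bound for one cycle, and for $k>2$ it is \eqref{eq:level} for level $k-1$. By \eqref{eq:change},
\[\Phi(t)\lesssim y\cdot Q(t)\lesssim y\cdot Q(t')\le\Phi(t')\lesssim y'\cdot Q(t')\lesssim y'\cdot Q(t).\]
So \eqref{eq:active} holds at $t$ for every convex combination of $y$ and $y'$. This proves the claim for register $k+1$.

\emph{Proof of (a).} Fix $t$, and let $t_k\le t$ be the last write time of register $k$. Then $t_2\ge\dots\ge t_{r+1}$ and $\Phi(t)\lesssim\Phi(t_2)$. If $t_{k+1}<t_k$, the status of level $k$ between these times agrees with the sign of $y_k\cdot d_k$, where $y_k$ is the value written at $t_k$. By \eqref{eq:change}--\eqref{eq:active},
\[\Phi(t_k)\lesssim y_k\cdot Q(t_k)\lesssim y_k\cdot Q(t_{k+1})\le\Phi(t_{k+1}).\]
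It follows that
\begin{equation}\label{eq:top}
\Phi(t)\lesssim y_{r+1}\cdot Q(t_{r+1}).
\end{equation}
Since $y_{r+1}$ is orthogonal to $\vec G$ and $u$, the right side is at most $\Phi(0)+O(E)$. Thus $\Phi_J\le C(D'+\Phi(0))$, with $C$ independent of $\theta$ and $\sigma$. Taking $C\theta\le1/2$ proves (a).

\emph{Proof of (b).} Now $r=n-1\ge2$, $y_{r+1}=0$, and $E=o(W)$. Suppose that the bound first fails at $t$, with $Y(t)\ge\kappa W$. Part (a) excludes $Y(t)\ge Y(0)/3$. So, by \eqref{eq:work}, the interval $J$ of length $\lfloor Y(t)/(\varepsilon\,w\cdot u)\rfloor$ ending at $t$ starts after time $0$. On it, $Y_J\le3Y(t)$ and $\Phi_J\le4\varphi Y(t)$, and hence $D=O(\varphi Y(t))$.

Call an interval a \emph{gap} if some register is not written in its interior. A gap lies within one cycle, or some level has constant status on it. Since $V_k\ge b\varepsilon\Delta t$ for all $k$, a gap inside $J$ has length $O(D/(b\varepsilon))$. For small $\varphi$, this is less than a fraction $1/(r+2)$ of the length of $J$.

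The derivation of \eqref{eq:top} looks back from $t$ through at most $r+1$ successive gaps: one to reach any $t_k$, and at most $r$ to prove \eqref{eq:active}. It therefore stays inside $J$ and uses no initial value. So it holds with this $J$ and without the term $\Phi(0)$, and gives
\[\Phi(t)\le CD'\le C(\theta\varphi+\varphi^2)Y(t)+o(W)<\varphi Y(t)\]
for small $\theta$ and $\varphi$. This is a contradiction.
\end{proof}

\section{A sound routine for every boundary demand}\label{sec:local}

We now complete the proof of Proposition~\ref{prop:local}. Fix $\theta$ as in Lemma~\ref{lem:regulate}, and $b$ as in Lemma~\ref{lem:frame}.

\subsection{The face is a facet}

\begin{proposition}
If $G=H$, some sound routine suits all late terms of the subsequence.
\end{proposition}
\begin{proof}
The routine executes $\Balance(\delta)$ and $\Regulate$, and reports failure. It is trivially sound. Choose $\varphi$ as in Lemma~\ref{lem:regulate}(b), and so small that $\Phi\le\varphi Y$ implies $L\ge cY$, which is possible by \eqref{eq:norms}. Choose $\sigma$ and $\delta$ so that the hypotheses of that lemma hold after balancing.

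Fix a late term and $\kappa>0$. By Lemma~\ref{lem:few}, $L=o(W)$ at some time. So w.h.p.\ $Y$ falls below $\kappa W$ during $\Regulate$. When it first does, $|Q|\le C\kappa W$. By \eqref{eq:tail}, the routine ends with $|Q|\le C_\lambda\kappa W$. As $\kappa$ is arbitrary, the routine suits this term.
\end{proof}

\subsection{The face is smaller than a facet}

\begin{proposition}
If $G\ne H$, some sound routine suits all late terms of the subsequence.
\end{proposition}
\begin{proof}
Since $r\le n-2$, there is $f\ne0$ orthogonal to $\vec G$ and $u$. As $u>0$, there are lanes $i_+$ and $i_-$ with $f_{i_+}>0>f_{i_-}$. Take a small $\omega$, and let $\delta=\omega^2$ and $\sigma\le\omega$. A \emph{trial} with sign $\pm$ consists of the following steps.
\begin{enumerate}
\item Execute $\Balance(\delta)$ and one $(\omega,\{i_\pm\})$-cycle, reaching $Q^0$.
\item Execute $\Regulate$, reaching $Q^1$. Some lane is now empty.
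\item Execute $\Balance(\delta)$, obtaining an estimate $\hat q$ of $Q^1/|Q^1|$.
\end{enumerate}
The trial \emph{passes} if $\pm f\cdot\hat q\ge2c_0$, for a constant $c_0$ chosen below. The routine executes $\Verify(\delta^2)$, and then $R$ pairs of trials with opposite signs. It succeeds if the check accepts and every trial passes.

By Lemma~\ref{lem:check}, we need only consider $|\lambda-\lambda^*|\le\delta^2$. Let $W$ denote the number of vehicles at the start of a trial. Since $f$ vanishes on $u$ and $v$, we have $|f\cdot Q|\le C\Phi$. Lemma~\ref{lem:balance} and \eqref{eq:cycle} give, w.h.p.,
\begin{equation}\label{eq:offset}
|Q^0|\asymp W,\qquad\Phi(Q^0)\le C\omega W,\qquad c\omega W\le\pm f\cdot Q^0\le C\omega W.
\end{equation}
Every vertex $S$ of $G$ has $f\cdot S=f\cdot\lambda^*$. So, if $\Regulate$ lasts $T$ rounds,
\begin{equation}\label{eq:drift}
f\cdot Q^1=f\cdot Q^0+T\,f\cdot(\lambda-\lambda^*)+o(W).
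\end{equation}

\emph{Suitability.} For a late term, $f\cdot(\lambda-\lambda^*)=f\cdot\zeta$ and $T=O(W/\varepsilon)$. Hence $\pm f\cdot Q^1\ge c\omega W/2$. By Lemma~\ref{lem:regulate}(a), $\Phi\le C\omega W$ throughout $\Regulate$. At some time $L=o(W)$, and then $Y\le C\omega W$ by \eqref{eq:norms}. This bound persists by \eqref{eq:work}, so $|Q^1|\le C\omega W$. Thus $\pm f\cdot Q^1\ge3c_0|Q^1|$ for some $c_0>0$ that does not depend on $\omega$. For small $\omega$, the error in $f\cdot\hat q$ is at most $c_0$, and w.h.p.\ every trial passes.

\emph{Soundness.} Let $\lambda\in\Lambda$ be any demand within $\delta^2$ of $\lambda^*$. W.h.p., a trial that passes has
\begin{equation}\label{eq:pass}
c_0|Q^1|\le\pm f\cdot Q^1.
\end{equation}
The vector $f$ is a linear combination of the normals $w'\ge0$ of the facets containing $G$. During $\Regulate$, each $w'\cdot Q$ is nonnegative and has drift $w'\cdot\lambda-1<0$. Hence $|f\cdot Q^1|\le CW$, and by \eqref{eq:pass} a passing trial multiplies $|Q|$ by at most $C/c_0$.

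For at least one of the two signs, $\pm f\cdot(\lambda-\lambda^*)\le0$. For that sign, \eqref{eq:offset}--\eqref{eq:pass} give $|Q^1|\le C\omega W/c_0$. So a passing pair multiplies $|Q|$ by at most $C\omega/c_0^2$, which is at most $1/2$ for small $\omega$. Finally, choose $R$ with $2^{-R}C(\delta^2)\le1/2$, where $C(\delta^2)$ is the constant of Lemma~\ref{lem:check}.
\end{proof}

This proves Proposition~\ref{prop:local}, and with it Theorem~\ref{thm:main}.

\section{Shared lanes}\label{sec:shared}

Consider two opposing lanes. Each vehicle independently goes straight ($\mathsf S$) with probability $2/3$, and turns across the other lane ($\mathsf T$) with probability $1/3$. The two front vehicles can go together exactly when their intentions agree. A controller now also reads the intentions of the front vehicles. Let
\[\Pi=\{x\in[0,1]^2:\ 3x_1+2x_2\le4,\ 2x_1+3x_2\le4\}.\]

\begin{proposition}\label{prop:polygon}
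Among schedulers that see the queue lengths and the intentions of the front vehicles, none is stable outside $\Pi$, and one is stable throughout $\operatorname{int}\Pi$.
\end{proposition}
\begin{proof}
Consider the intentions of the next vehicle to cross in each lane, whether or not it has arrived. Set $\psi(\mathsf{SS})=\psi(\mathsf{TT})=0$, $\psi(\mathsf{TS})=-3/2$, and $\psi(\mathsf{ST})=-3$, with lane $1$ written first. The \emph{waste} of a round is $4-3S_1-2S_2$ minus the expected change in $\psi$, given these intentions and the action. It is zero if both lanes go, if lane $1$ goes in a conflict, or if lane $2$ goes in state $\mathsf{ST}$. In all other cases it is at least $1$. So the long-run service rates satisfy
\begin{equation}\label{eq:waste}
3x_1+2x_2=4-\text{mean waste}.
\end{equation}
The other inequality is symmetric.

When both lanes are long, we can resolve conflicts in favor of lane $1$, of the turning vehicle, or of lane $2$. By \eqref{eq:waste} and its mirror image, these rules give the vertices $(1,\frac12)$, $(\frac45,\frac45)$, and $(\frac12,1)$. Work in blocks of $\lceil\sqrt{1+|Q|}\,\rceil$ rounds. If both queues exceed the block length, use the vertex $m$ that maximizes $Q\cdot m$. Otherwise, serve the longer lane. For $\lambda\in\operatorname{int}\Pi$ and large $|Q|$, the expected change in $Q_1^2+Q_2^2$ per round of a block is at most $-|Q|/C_\lambda$. This gives stability, as in \cite{TE92}.
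\end{proof}

If a lane is empty, the intention of its next vehicle is independent of everything observed so far. With probability at least $1/3$ the two intentions agree, although both lanes cannot go. So such a round has expected waste at least $1/3$, for both inequalities. With dedicated lanes, substitutes avoided this loss.

\begin{theorem}\label{thm:shared}
At this intersection, every controller (without reserved rounds) is unstable at some $\lambda\in[\frac1{20},\frac{19}{20}]^2\cap\operatorname{int}\Pi$.
\end{theorem}
\begin{proof}
Suppose that some controller is stable at all these demands. Constants may now depend on the controller. An \emph{excursion} is a maximal sequence of rounds that begin with both lanes occupied. During an excursion, the controller's state and the two intentions form a finite Markov chain that does not depend on $\lambda$. Call its closed communicating classes \emph{modes}. Each mode has a mean service vector $m\in\Pi$. A mode is \emph{slow} if $m_1<7/10$. In a slow mode, $3m_1+2m_2\le(8+5m_1)/3<4$, so the mean waste is positive.

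\emph{A slow mode can always be reached.} Take a reachable state with $Q_1=0<Q_2$. We claim that some continuation, with an arrival to lane $2$ in every round, enters a slow mode. Suppose not. Let $\lambda_1=13/20$, and imagine that lane $2$ never empties. Every mode that is entered drains lane $1$, so the lengths of excursions have uniformly exponential tails. Almost surely, lane $1$ is then served at rate $13/20$ and is empty for a fraction of the time that is bounded away from zero. By the mirror image of \eqref{eq:waste}, lane $2$ is served at rate at most $9/10-c$. Choose $\lambda_2$ between this number and $9/10$, and close to $9/10$. The imagined service process is independent of the arrivals to lane $2$. So, with positive probability, that lane really never empties, and grows linearly. This contradicts stability.

These continuations depend only on the controller's state and the intentions. We may therefore bound their lengths by a constant $K$.

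Now choose $\lambda^*$ on the line $3x_1+2x_2=4$, near $(\frac9{10},\frac{13}{20})$, with $\lambda^*_i\ne m_i$ for every mode and both $i$. Let $\lambda$ approach $\lambda^*$ from inside $\Pi$, and put $\varepsilon=4-3\lambda_1-2\lambda_2$. Stability gives a reachable positive recurrent class. We work in its stationary distribution, where the mean waste is $\varepsilon$. We show that all rounds fall into three kinds, each of frequency $O(\varepsilon)$. This is impossible for small $\varepsilon$.

\emph{Rounds with an empty lane.} These have frequency at most $3\varepsilon$, by the remark before the theorem.

\emph{Excursions that follow a round with $Q_1=0$.} Suppose that $Q_1=0$ and that $Q_2=q$ is large. With probability at least $c$, the system enters a slow mode within $K$ rounds, stays in that excursion for $q/2$ more rounds, and wastes at least $cq$. Indeed, lane $1$ has positive drift in a slow mode, and lane $2$ cannot empty so soon. Each excursion is charged in this way to at most $K$ earlier rounds. Hence
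\[\Ex\bigl[Q_2\,\mathbf 1_{\{Q_1=0\}}\bigr]=O(\varepsilon).\]
Every excursion ends or enters a mode in bounded expected time. Each mode that is entered drains some lane, since otherwise the system could escape to infinity. So an excursion that follows a round with queues $(0,q)$ has expected length $O(1+q)$. Such excursions therefore occupy a fraction $O(\varepsilon)$ of the time.

\emph{All other excursions.} These start with $Q_2=1$. If the mode entered drains lane $2$, the remaining length has bounded expectation. Otherwise lane $2$ has positive drift, bounded away from zero. By Wald's identity for finite Markov chains, the expected length of the excursion is in either case at most $C(1+\Ex Q_2^{\mathrm{end}})$. In stationarity, what lane $2$ gains in these excursions is lost in rounds of the first two kinds, at most one vehicle per round. Also, excursions start with frequency at most $3\varepsilon$. So these excursions too occupy a fraction $O(\varepsilon)$ of the time.
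\end{proof}

\section{Discussion}\label{sec:discussion}

For independent arrivals with rates in $[\eta,1-\eta]$, no pattern of conflicts among dedicated lanes forces a protocol to count vehicles. With shared lanes, a finite automaton at the front can fall short even when there are only two lanes.

Earlier work on maximum throughput mostly uses queue lengths, as in max-weight scheduling \cite{TE92} and max-pressure signal control \cite{Var}. The closest work on occupancy is \cite{TE94,MGK}. It gives memoryless policies for short paths and certain clusters of cliques, with no restriction on the individual rates and with results on delay. Since Theorem~\ref{thm:main} allows any downward-closed family, it also applies to input-queued switches, where the natural occupancy-based rule, maximum-size matching, can be unstable \cite{MMAW}. Xu and Zhong \cite{XZ} show that a finite-memory scheduler loses capacity when it learns about the queues through a noisy channel. Our observations are coarse but exact, and the construction depends on this.

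Several of our tools have well-known sources. Passing from the contraction of large queues to stability follows the fluid-limit method \cite{Dai}. The registers in Section~\ref{sec:regulate} perform Fourier--Motzkin elimination on the observed constraints, and Lemma~\ref{lem:regulate} is similar in spirit to the perceptron cycling theorem \cite{BL}.

Several questions remain. We have not shown whether one controller can serve all $\eta>0$ on every conflict graph. Our compactness argument gives no explicit bound on the number of states or on the delay. Our controller also makes vehicles wait when they could safely go, and we do not know whether the throughput of Theorem~\ref{thm:main} is compatible with the absence of unnecessary waiting studied in \cite{AHM}. Finally, we have assumed reliable communication, and the capacity of an intersection under the failure models of \cite{AHM} remains to be determined.

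\end{document}
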